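# On the limits of deterministic convergence of the greedy randomized Kaczmarz method with momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Han, Zeng and Xie showed that the greedy randomized Kaczmarz method with heavy ball momentum (mGRK) converges along every run if the momentum is below a small bound that depends on the matrix. We ask how far this determinism extends, and whether the probability criterion matters where it ends. For every step-size $\alpha\in(0,2)$ and momentum $\beta\in(0,1)$, we characterize the critical relaxation parameter $\theta_\star$ above which all runs converge on all consistent systems. It equals $\min\{1,4\beta^2/(2-\alpha)^2\}$ whenever $\alpha\ge 2(1-\beta)/(1+\beta)$. Below $\theta_\star$, the probability criterion of Bai and Wu behaves in two opposite ways. In one parameter region, which contains the practical choice $(\alpha,\beta,\theta)=(1,0.4,1/2)$, the expected squared error grows exponentially on some system. In another, it decays linearly on every system although divergent runs exist.

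## 1. Introduction

The Kaczmarz method [5] solves a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},$$
by projecting onto one equation at a time. We assume that the rows $a_i^\top$ of $A$ are nonzero. Strohmer and Vershynin [12] proved linear convergence in expectation for randomly chosen rows. Bai and Wu [1, 2] restricted the choice to rows with large residuals. With $\xi_i=(\langle a_i,x^{(k)}\rangle-b_i)/\|a_i\|$ and a relaxation parameter $\theta\in[0,1]$, the admissible rows are
$$\mathcal S_k=\Big\{i:\ \xi_i^2\ge\theta\max_l\xi_l^2+(1-\theta)\frac{\|Ax^{(k)}-b\|^2}{\Gamma_k}\Big\},\tag{1.1}$$
and their probability criterion is
$$\operatorname{Prob}(i_k=i)\ \propto\ \|a_i\|^2\xi_i^2,\qquad i\in\mathcal S_k.\tag{1.2}$$
Bai and Wu take $\Gamma_k=\|A\|_F^2$, while Su, Han, Zeng and Xie [13] take $\Gamma_k=\sum_{\xi_i\ne0}\|a_i\|^2$. All our results hold for both choices.

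The mGRK method of [13] adds Polyak's momentum [11]. Starting from $x^{(0)}=x^{(1)}$, it sets
$$x^{(k+1)}=x^{(k)}-\alpha\frac{\langle a_{i_k},x^{(k)}\rangle-b_{i_k}}{\|a_{i_k}\|^2}a_{i_k}+\beta(x^{(k)}-x^{(k-1)}),\qquad i_k\in\mathcal S_k.\tag{1.3}$$
The row term is zero if $Ax^{(k)}=b$. We call any sequence satisfying (1.3) a *run*.

Earlier analyses of momentum, such as [7, 9], bound the expected error. In [13], every run is shown to converge, so the probability criterion plays no role. However, for $\alpha=1$ that result needs $\beta<\sigma/(4-3\sigma)$, where $\sigma=\sigma_{\min}^2(A)/\|A\|_F^2$. For a matrix of rank $100$ this forces $\beta<1/397$, whereas the experiments in [13] favor $\beta=0.4$ with $\theta=1/2$.

In this paper we ask how greedy the rule must be to support a given momentum, and whether randomness can make up for a lack of greed. We prove the following.

1. There is a critical value $\theta_\star(\alpha,\beta)$, given by an exact variational formula, above which all runs converge and below which some run diverges (Theorem 4.1). It has a closed form on a large region (Corollary 4.2). For $\alpha=1$ and $\theta=1/2$, every run converges linearly if $\beta<1/(2\sqrt2)\approx0.354$, and this constant is sharp.
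2. When $\alpha$ is near or above $2(1-\beta)$, the criterion (1.2) does not move the threshold. The same holds for $\alpha=1$ and $\beta\ge0.4$. In particular, mGRK with $(\alpha,\beta,\theta)=(1,0.4,1/2)$ diverges in mean square on some system (Theorem 5.1).
3. When $\alpha$ is just above $2(1-\beta)^2/(1+\beta)$ and $\theta$ is small, the criterion (1.2) gives linear mean square convergence on every system, although deterministic convergence fails (Theorem 5.3).

The starting observation is that the row used at step $k$ was also a candidate at step $k-1$, so (1.1) bounds its earlier residual. In the notation of Section 1.1,
$$\|e_{k+1}-\beta e_k\|^2=\|e_k-\beta e_{k-1}\|^2-\alpha(2-\alpha)r_k^2+2\alpha\beta\langle g_k,e_{k-1}\rangle,\tag{1.4}$$
and $\langle g_k,e_{k-1}\rangle\le r_kr_{k-1}/\sqrt\theta$. This leads to the condition $\alpha<2(1-\beta/\sqrt\theta)$. Most of the work lies in deciding when such inequalities can be attained with finitely many rows, and attained with high probability at each step.

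Several of our tools come from the study of the heavy ball method on smooth functions.

- The sequence $e_k-\beta e_{k-1}$ is used, up to scaling, by Ghadimi, Feyzmahdavian and Johansson [3]. Their range $\alpha<2(1-\beta)$ for $1$-smooth convex functions agrees with ours at $\theta=1$.
- The range $\alpha<2(1-\beta)^2/(1+\beta)$, where no greed is needed, is a limiting case of the circle criterion bound of Ugrinovskii, Petersen and Shames [15].
- Frequency domain estimates and homotopy arguments appear in [6, 8].
- Goujaud, Taylor and Dieuleveut [4] introduced rotating counterexamples and a linear program over frequencies. Pasechnyuk-Vilensky and Takáč [10] developed this into an exact convergence criterion, and used an extra scalar coordinate to start an orbit from rest. We use that device in Step 3 of Theorem 3.2.

The criteria in [4, 10] do not apply to (1.3), whose direction is not the gradient of a smooth function. To our knowledge, the dependence on $\theta$ and both results on (1.2) are new.

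### 1.1. Notations

Throughout, $0<\alpha<2$, $0<\beta<1$ and $t=\sqrt\theta$. We write $\|\cdot\|$ for the Euclidean norm and $\sigma_{\min}(A)$ for the smallest nonzero singular value. Put
$$\kappa=\frac{1-\beta}{1+\beta},\qquad \alpha_0=\frac{2(1-\beta)^2}{1+\beta},\qquad \gamma=\frac{2-\alpha}{2\beta}.$$
Let $x^\star$ be the projection of $x^{(0)}$ onto the solution set, and let
$$e_k=x^{(k)}-x^\star,\qquad g_k=\frac{\langle a_{i_k},e_k\rangle}{\|a_{i_k}\|^2}a_{i_k},\qquad r_k=\|g_k\|,\qquad F_k=\|e_k\|^2+\|e_{k-1}\|^2 .$$
For a sequence $f$, set $(\mathcal Lf)_k=(1+\beta)f_k-f_{k+1}-\beta f_{k-1}$. Then (1.3) reads $(\mathcal Le)_k=\alpha g_k$.

For $j\in\mathbb Z$ and $\omega\in[0,\pi]$, define
$$K_j(\omega)=\cos j\omega+\kappa\cot(\omega/2)\sin j\omega,$$
extended by continuity at $0$. For $j\ge1$,
$$K_{\pm j}(\omega)=\cos j\omega\pm\kappa\sum_{l=0}^{j-1}\big(\cos l\omega+\cos(l+1)\omega\big).\tag{1.5}$$
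The function $K_1=(1-\beta+2\cos\omega)/(1+\beta)$ is decreasing. If $\alpha\ge\alpha_0$, there is a unique $\phi\in[0,\pi)$ with $K_1(\phi)=\gamma$. Equivalently,
$$\alpha=\alpha_0+\frac{8\beta}{1+\beta}\sin^2(\phi/2).\tag{1.6}$$

### 1.2. Organization

Section 2 gives the deterministic convergence result, and Section 3 constructs divergent systems. Section 4 determines $\theta_\star$. Section 5 studies the criterion (1.2), and Section 6 lists what remains open.

## 2. Deterministic convergence

In this section we allow any initial pair $e_0,e_1\in\operatorname{Range}(A^\top)$. Then every $e_k$ lies in this range. The maximum in (1.1) is at least $\|Ae_k\|^2/\Gamma_k$, so for all $j,k\ge1$,
$$\langle g_k,e_k\rangle=r_k^2\ge\sigma\|e_k\|^2,\qquad t\,|\langle g_j,e_k\rangle|\le r_jr_k.\tag{2.1}$$
The first inequality is the observation of [13]. The second expresses that the rule is weakly greedy in the sense of Temlyakov [14].

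### 2.1. Energy identities

Fix $T\ge1$. Let $v_k=e_k-e_{k-1}$ for $1\le k\le T+1$. Extend this sequence by $v_k=0$ for $k\le0$ and $v_{k+1}=\beta v_k$ for $k>T$. Define
$$V_l=\sum_k\langle v_k,v_{k+l}\rangle,\quad H=\sum_k\|v_{k+1}-v_k\|^2,\quad R=\sum_{k=1}^Tr_k^2,\quad S=\frac{1+\beta}2V_0,\quad B=\alpha R-S.$$
The vector $\beta v_k-v_{k+1}$ equals $\alpha g_k$ for $1\le k\le T$, equals $-v_1$ for $k=0$, and vanishes otherwise. Hence
$$\alpha^2R+\|v_1\|^2=(1+\beta^2)V_0-2\beta V_1=\alpha_0S+\beta H.\tag{2.2}$$
With $e_k=e_0$ for $k<0$, the same fact gives, for $j\ge1$,
$$\alpha\sum_{k=1}^T\langle g_k,e_{k-j}\rangle=\alpha R+\sum_{l=0}^{j-1}(V_{l+1}-\beta V_l).\tag{2.3}$$
Summing (1.4) and using (2.2) and (2.3) with $j=1$, we get
$$2(1-\beta)B+\|e_{T+1}-\beta e_T\|^2=\|e_1-\beta e_0\|^2-\|v_1\|^2.\tag{2.4}$$

In this section, $C$, $C_1$ and $C_2$ denote positive constants that depend only on $\alpha,\beta,\theta$.

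**Lemma 2.1.** *Suppose that $R\le C_1B+C_2F_1$ for every initial pair, every run and every $T$. Then $\|e_k\|^2\le Ce^{-\sigma k/C}F_1$. Under (1.2), the same implication holds with $R$, $B$ and $\|e_k\|^2$ replaced by their expectations.*

*Proof.* The hypothesis and (2.4) give $R+\|e_{T+1}-\beta e_T\|^2\le CF_1$. Then (2.2) gives $\|e_{T+1}-e_T\|^2\le CF_1$. Using also (2.1), we obtain for some $C\ge1$
$$F_{T+1}\le CF_1,\qquad \sigma\sum_{k\ge2}F_k\le CF_1.$$
Restarting at time $k$ shows that $F_{N+1}\le CF_k$ for $2\le k\le N+1$. Averaging over $k$ yields $F_{N+1}\le C^2F_1/(\sigma N)$. So $F_k$ is halved every $\lceil2C^2/\sigma\rceil$ steps, and grows by at most a factor $C$ in between. For expectations, the restart uses the Markov property of $(e_{k-1},e_k)$. ∎

### 2.2. Convergence analysis

**Theorem 2.2.** *Assume one of the following:*

*(a) $\alpha<\alpha_0$;*

*(b) $\alpha\ge\alpha_0$, and $tK_j(\phi)>1$ for some integer $j\ge1$ with $j\phi\le\pi$.*

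*Then there is $C=C(\alpha,\beta,\theta)$ such that every run on every consistent system satisfies*
$$\|x^{(k)}-x^\star\|^2\le C\exp\Big(-\frac kC\,\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\Big)F_1.\tag{2.5}$$
*In particular, (2.5) holds whenever $\theta>0$ and $\alpha<2(1-\beta/\sqrt\theta)$.*

*Proof.* We verify the hypothesis of Lemma 2.1. In case (a), (2.2) gives
$$B\ge\alpha(1-\alpha/\alpha_0)R-\|v_1\|^2/\alpha_0,$$
which suffices.

In case (b), we first show that for some $\mu\ge0$,
$$K_j(\omega)\ge K_j(\phi)-\mu\big(\gamma-K_1(\omega)\big)\qquad\text{for all }\omega\in[0,\pi].\tag{2.6}$$
By (1.5), $K_j$ is a nonnegative combination of the Chebyshev polynomials $T_l(\cos\omega)$ with $l\le j$. For $l\ge1$, the polynomial $T_l$ is convex and increasing on $[\cos(\pi/l),1]$, and this interval contains $\cos\phi$. So its tangent at $\cos\phi$ lies below it on that interval. To the left of the interval, the tangent is at most $T_l(\cos(\pi/l))=-1\le T_l$. Since $K_1$ is an increasing affine function of $\cos\omega$, (2.6) follows.

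The sequence $(V_l)$ is positive definite, so $V_l=V_0\int\cos l\omega\,d\nu$ for a probability measure $\nu$ on $[0,\pi]$. By (1.5),
$$K_j-1=\frac2{1+\beta}\sum_{l=0}^{j-1}\big(\cos(l+1)\omega-\beta\cos l\omega\big).$$
Thus the right side of (2.3) equals $B+S\int K_j\,d\nu$. On the left side, the terms with $k>j$ sum to at most $\alpha R/t$ by (2.1), and those with $k\le j$ sum to at most $CF_1$.

Next, (2.2) can be rewritten as
$$2\beta S\int(\gamma-K_1)\,d\nu=\alpha B+\|v_1\|^2.$$
Integrating (2.6) and substituting $S=\alpha R-B$, we conclude that
$$\alpha\Big(K_j(\phi)-\frac1t\Big)R\le\Big(K_j(\phi)-1+\frac{\mu\alpha}{2\beta}\Big)B+CF_1 .$$
Both coefficients are positive, so Lemma 2.1 applies. The last assertion is case (a), or case (b) with $j=1$. ∎

**Remark 2.3.** The resulting iteration complexity is $O(\sigma^{-1}\log(1/\varepsilon))$, of the same order as the bound for GRK in [13]. The admissible momentum no longer depends on $A$.

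## 3. Divergent systems

### 3.1. Profiles

For a probability measure $\nu$ on $[0,\pi]$, put $c_j(\nu)=\int K_j\,d\nu$. For a sequence $c=(c_j)_{j\in\mathbb Z}$, put
$$\|c\|_\infty=\sup_j|c_j|,\qquad \|c\|_-=\sup_{j<0}|c_j|.$$
A *profile* is a sequence $c=\mathcal LG/(\mathcal LG)_0$, where $G\neq0$ is a real, finitely supported, positive definite sequence.

The operator $\mathcal L$ maps $(\cos j\omega)_j$ to $(1+\beta)(1-\cos\omega)(K_j(\omega))_j$. Hence the profiles are exactly the sequences $c(\nu)$ for which the density of $\nu$ is a cosine polynomial vanishing at $0$. In particular, they form a convex set.

If $f$ is a square summable sequence of vectors and $G_l=\sum_k\langle f_k,f_{k+l}\rangle$ is its autocorrelation, direct expansion gives
$$\sum_k\langle(\mathcal Lf)_{k+j},f_k\rangle=(\mathcal LG)_j,\qquad \sum_k\|(\mathcal Lf)_k\|^2=2(\mathcal LG)_0-2\beta(\mathcal LG)_1.\tag{3.1}$$
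So $c_j$ measures the present residual of the row used $j$ steps later, relative to that of the current row.

For any positive definite $G$, the tapered sequence $G^N_l=(1-|l|/N)_+G_l$ is positive definite, and uniformly in $j$,
$$(\mathcal LG^N)_j=(1-|j|/N)_+(\mathcal LG)_j+O(G_0/N).\tag{3.2}$$

**Lemma 3.1.** *Let $\nu$ be a point mass in $(0,\pi]$, or have a density with an absolutely convergent cosine series. For every $\varepsilon>0$ there is a profile $c$ with*
$$|c_1-c_1(\nu)|<\varepsilon,\qquad\|c\|_\infty<\|c(\nu)\|_\infty+\varepsilon,\qquad\|c\|_-<\|c(\nu)\|_-+\varepsilon .$$

*Proof.* For a point mass at $\omega$, apply (3.2) to $G_l=\cos l\omega$.

In the other case, (1.5) shows that passing to a Fejér mean of high order changes $c(\nu)$ uniformly little. So we may assume that the density is a cosine polynomial of degree less than some $d$. Write $c^0=c(\nu)$. By (1.5), there is a number $\ell$ with $c^0_j=\pm\ell$ for $\pm j\ge d$.

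For $N\ge2d$, multiply the density by $N^{-1}\sum_{l=N}^{2N-1}(1-\cos l\omega)$. This preserves the mass and gives the profile
$$c_j=c_j^0-\frac1{2N}\sum_{l=N}^{2N-1}(c^0_{j+l}+c^0_{j-l}).$$
For $|j|\le d$ we have $c_j=c_j^0$. For $j>d$ we have $c_j=(2N)^{-1}\sum_l(\ell-c^0_{j-l})$, and all but at most $2d$ summands equal $0$ or $2\ell$. Hence $|c_j|\le|\ell|+O(1/N)$. The case $j<-d$ is the same, and $|\ell|\le\|c^0\|_-$. ∎

### 3.2. The construction

**Theorem 3.2.** *Let $0<\theta<1$, and let $c$ be a profile with $c_1>\gamma$ and $\|c\|_\infty<1/t$.*

*(a) There are a consistent system and a run with $x^{(0)}=x^{(1)}$ whose error grows exponentially.*

*(b) If also $\|c\|_-<1$, they can be chosen so that $\mathbb E\|x^{(k)}-x^\star\|^2$ grows exponentially under (1.2).*

*Proof.* We repeatedly use the following fact. If $p\neq0$ and $u=p/\|p\|$, then
$$\|p\|^2=\alpha\langle p,x\rangle\quad\Longrightarrow\quad p=\alpha\langle u,x\rangle u.\tag{3.3}$$

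Let $c'$ be the profile of the unit impulse. Its nonzero entries are $c'_0=1$, $c'_{-1}=-1/(1+\beta)$ and $c'_1=-\beta/(1+\beta)<\gamma$. By mixing $c$ with $c'$, we may assume that $c_1-\gamma>0$ is as small as we wish. Put
$$s=\frac\alpha{2-2\beta c_1},\qquad s'=\frac{\alpha}{2-2\beta c_1'},\qquad \hat c_j=1+s(c_j-1),\qquad \hat c'_j=1+s'(c'_j-1).$$
Then $s>1$ is close to $1$. So $\|\hat c\|_\infty<1/t$, and in case (b) also $\|\hat c\|_-<1$. Since $0<s'<1$, we have $\sup_{j\ne0}|\hat c_j'|<1$.

Fix $\tau$ with $\|\hat c\|_\infty<\tau<1/t$. In case (b), take $\tau$ so close to $1/t$ that $t\tau$ exceeds both $\|\hat c\|_-$ and $\sup_{j\ne0}|\hat c'_j|$.

*Step 1: a periodic sequence.* By the Fejér–Riesz theorem, $c$ and $c'$ come from the autocorrelations of finitely supported real sequences $f$ and $f'$. Scale them so that $\sum_k(\mathcal Lf)_k^2=\sum_k(\mathcal Lf')_k^2=\alpha^2$. By (3.1), $\sum_k(\mathcal Lf)_{k+j}f_k=\alpha sc_j$, and likewise for $f'$.

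For a large period $P$, let $\zeta_i,\zeta_i'$, indexed modulo $P$, be an orthonormal basis of $\mathbb R^{2P}$. Define
$$\chi_i=\min\Big\{1,\frac{\operatorname{dist}(i,P\mathbb Z)}{\sqrt P}\Big\},\qquad z_k=\sum_{i\in\mathbb Z}\Big(\sqrt{\chi_i}\,f_{k-i}\zeta_i+\sqrt{1-\chi_i}\,f'_{k-i}\zeta'_i\Big),$$
$$p=\mathcal Lz,\qquad h_j=\frac{\|p_j\|^2}\alpha-\langle p_j,z_j\rangle,\qquad \rho_{jk}=\frac{\langle p_j,z_k\rangle+h_j}{\|p_j\|}.$$
We have $|\chi_{i+1}-\chi_i|\le P^{-1/2}$. So as $P\to\infty$, uniformly in $j$ and $k$,
$$\|p_j\|=\alpha+o(1),\qquad \rho_{jk}=\chi_j\hat c_{j-k}+(1-\chi_j)\hat c'_{j-k}+o(1),$$
where $j-k$ is reduced modulo $P$ to $(-P/2,P/2]$. The mean of $\chi$ tends to $1$, so the mean $\bar h$ of $h$ tends to $\alpha(1-s)<0$. For large $P$ we therefore have
$$\bar h<0,\qquad|\rho_{jk}|<\tau,\qquad\rho_{kk}>t\tau.\tag{3.4}$$
In case (b) we also have
$$|\rho_{jk}|<t\tau\qquad\text{for }1\le j<k\le P.\tag{3.5}$$
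Indeed, the reduced lag is nonzero. If it is negative, or lies outside the support of $c$, then $|\hat c_{j-k}|\le\|\hat c\|_-$. Otherwise it equals $j-k+P\ge j$ and is bounded independently of $P$, so $\chi_j=o(1)$. Fix such a $P$.

*Step 2: a growing orbit.* We store the offsets $h_j$ in one large coordinate. For small $\delta>0$ we seek
$$\tilde x_k=\lambda^k\big(z_k,\ \delta^{-1}+\delta y_k,\ 0\big)\in\mathbb R^{2P+2},\qquad\lambda=1+\delta^2\mu,$$
with $\mu\in\mathbb R$ and $y$ a $P$-periodic real sequence of mean zero. Write $(\mathcal L_\lambda y)_k=(1+\beta)y_k-\lambda y_{k+1}-\beta\lambda^{-1}y_{k-1}$. Then
$$(\mathcal L\tilde x)_k=\lambda^k\big((\mathcal L_\lambda z)_k,\ \delta q_k,\ 0\big),\qquad q_k=-\mu(1-\beta/\lambda)+(\mathcal L_\lambda y)_k .$$
The hypothesis of (3.3) for the pairs $((\mathcal L\tilde x)_k,\tilde x_k)$ consists of the $P$ equations
$$\|(\mathcal L_\lambda z)_k\|^2+\delta^2q_k^2=\alpha\big(\langle(\mathcal L_\lambda z)_k,z_k\rangle+q_k(1+\delta^2y_k)\big).$$
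They are smooth in $(\delta,\mu,y)$. At $\delta=0$ they reduce to the linear system
$$-(1-\beta)\mu+(\mathcal Ly)_k=h_k.$$
The symbol $-(\zeta-1)(\zeta-\beta)/\zeta$ of $\mathcal L$ vanishes on the unit circle only at $\zeta=1$. So this system is nonsingular, and its solution has $\mu=-\bar h/(1-\beta)>0$. The implicit function theorem gives a solution with $\lambda>1$ for all small $\delta>0$.

The unit vectors $u_k=(\mathcal L\tilde x)_k/\|(\mathcal L\tilde x)_k\|$ are $P$-periodic. Add the unit vector $u_*=(0,\delta\tau,\sqrt{1-\delta^2\tau^2})$, whose role is to fix the maximum in (1.1). As $\delta\to0$,
$$\lambda^{-k}\langle u_j,\tilde x_k\rangle\to\rho_{jk},\qquad\lambda^{-k}\langle u_*,\tilde x_k\rangle\to\tau.$$
Put $M_k=\langle u_*,\tilde x_k\rangle$ and $\tilde r_k=\langle u_k,\tilde x_k\rangle$. By (3.4) and periodicity, we can fix $\delta$ and $\theta'\in(\theta,1)$ such that for all $j,k$,
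$$|\langle u_j,\tilde x_k\rangle|\le M_k,\qquad\tilde r_k^2\ge\theta'M_k^2,\qquad\|\tilde x_k\|=O(M_k).$$
In case (b), (3.5) lets us require in addition that
$$\langle u_j,\tilde x_k\rangle^2<\theta M_k^2\qquad\text{whenever }1\le j<k'\le P\text{ and }k\equiv k'\pmod P.\tag{3.6}$$

*Step 3: starting from rest.* Take $\varepsilon>0$ small and then $T$ large. Put $x^{(k)}=(\varepsilon\tilde x_k,w_k)$ for $k\ge1$, and $x^{(0)}=x^{(1)}$. Here $w_1=1$, $w_2=1-\alpha'$, and
$$(\mathcal Lw)_k=\alpha w_k\quad(2\le k\le T),\qquad(\mathcal Lw)_k=0\quad(k>T).$$
The hypothesis of (3.3) holds for $((\mathcal Lx)_k,x^{(k)})$ when $k\ge2$, because it holds in each of the two blocks. For $k=1$ it reads $\alpha'^2-\alpha\alpha'=O(\varepsilon^2)$, and we take the root $\alpha'=\alpha+O(\varepsilon^2)$.

Thus the update in (1.3) holds with $b=0$ and the unit rows $\hat u_k=(\mathcal Lx)_k/\|(\mathcal Lx)_k\|$. For $k>T$ we have $\hat u_k=(u_k,0)$. We use the finite set of rows
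$$(u_1,0),\dots,(u_P,0),\quad(u_*,0),\quad\hat u_1,\dots,\hat u_T.$$
Let $X_k$ be their largest absolute residual at $x^{(k)}$.

For $2\le j\le T$, the row $\hat u_j$ is proportional to $(\varepsilon\tilde r_ju_j,w_j)$. The first block of $\hat u_1$ has norm $O(\varepsilon)$. So the Cauchy–Schwarz inequality gives, uniformly in $k$ and $T$,
$$\varepsilon^2M_k^2\le X_k^2\le(1+O(\varepsilon^2))(\varepsilon^2M_k^2+w_k^2).$$
The squared residual $r_k^2$ of the row in use equals $1+O(\varepsilon^2)$ for $k=1$. It equals $\varepsilon^2\tilde r_k^2+w_k^2$ for $2\le k\le T$, and $\varepsilon^2\tilde r_k^2$ for $k>T$.

Since $|1+\beta-\alpha|<1+\beta$ and $\beta<1$, the sequence $w$ is bounded uniformly in $T$, while $M_k\to\infty$. Fix $\theta''\in(\theta,\theta')$. For small $\varepsilon$ and large $T$, it follows that $r_k^2\ge\theta''X_k^2$ for all $k\ge1$.

*Step 4: the row norms.* For $\eta\in(0,1)$, give $(u_j,0)$ the squared norm $\eta^j$, and give the other rows the squared norm $\eta^{P+1}$. Append one more coordinate, on which every $x^{(k)}$ equals $\varepsilon'>0$, and one row of squared norm $W$ along that coordinate. Then $\Gamma_k\ge W$.

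Since $\inf_kX_k>0$, we can take $\varepsilon'$ small and $W$ large so that, for all $k$, we have $\varepsilon'<tX_k$ and
$$\frac{\|Ax^{(k)}\|^2}{\Gamma_k}\le\varepsilon'^2+\frac{(P+T+1)X_k^2}W\le(\theta''-\theta)X_k^2 .$$
The threshold in (1.1) then lies between $\theta X_k^2$ and $\theta''X_k^2$. So $(x^{(k)})$ is a run for $Ax=0$, and the new row is never admissible. The error grows like $\lambda^k$, which proves (a).

For (b), let $k>T$ and $k\equiv k'\pmod P$ with $1\le k'\le P$. By (3.6), every admissible row other than $(u_{k'},0)$ has squared norm at most $\eta^{k'+1}$. Its squared normalized residual is at most $r_k^2/\theta$. So (1.2) selects the intended row with probability at least $1-(P+T)\eta/\theta$.

The numbers $P$, $T$ and $\lambda$ do not depend on $\eta$, so this probability exceeds $1/\lambda$ for small $\eta$. The first $T$ choices have positive probability. Hence, for large $k$, $\mathbb E\|x^{(k)}-x^\star\|^2$ is at least a positive constant times $\lambda^{-k}\lambda^{2k}$. ∎

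**Remark 3.3.** Row normalization does not remove these examples. Take $1/\eta$ and $W$ to be integers, and replace each row $a_i$ by $\eta^{-P-1}\|a_i\|^2$ copies of $a_i/\|a_i\|$. The law of the iterates is unchanged.

## 4. The critical relaxation parameter

Call $\theta$ *safe* for $(\alpha,\beta)$ if every run on every consistent system converges to $x^\star$. The set (1.1) shrinks as $\theta$ increases, so any value above a safe one is safe. Let $\theta_\star(\alpha,\beta)$ be the infimum of the safe values, with $\inf\emptyset=1$.

Theorem 2.2 gives $\theta_\star=0$ for $\alpha\le\alpha_0$. At $\alpha=\alpha_0$ this uses $K_j(0)=1+2\kappa j\to\infty$.

**Theorem 4.1.** *If $\alpha>\alpha_0$, then $\theta_\star=\Lambda^{-2}$, where*
$$\Lambda=\inf\{\|c\|_\infty:\ c\text{ is a profile with }c_1>\gamma\}.$$
*For every $\theta<\theta_\star$, some run diverges exponentially.*

*Proof.* Lemma 3.1, applied to the point mass at $\phi/2$, gives a profile $c^*$ with $c^*_1>\gamma$. So $1\le\Lambda<\infty$. By Theorem 3.2 and monotonicity, every $\theta<\Lambda^{-2}$ admits an exponentially divergent run. It remains to show that $\Lambda\le1/t$ whenever $\theta>0$ is not safe.

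Take a run with $e_k\not\to0$. Given $N$ and $T$, follow it up to time $T$. Then continue with admissible rows and the slowly decreasing step-sizes
$$\hat\alpha_k=\max\{\alpha e^{-(k-T)_+/N^2},\ \alpha_0/2\}.$$
The inequalities (2.1) remain valid. By Theorem 2.2(a), the new sequence $e$ is square summable.

Put $e_k=0$ for $k<0$, let $G$ be the autocorrelation of $e$, and let $Z=\sum_{k\ge1}\hat\alpha_kr_k^2$. By (2.1), $G_0\le4Z/(\alpha_0\sigma)$, and $Z\to\infty$ as $T\to\infty$.

We have $(\mathcal Le)_k=\hat\alpha_kg_k$ for $k\ge1$. In (3.1), the terms involving an index at most $0$ contribute $O(\sqrt{G_0})=o(Z)$. Also, $\hat\alpha_k\le\alpha$, and $\hat\alpha_{k+j}\le e^{1/N}\hat\alpha_k$ for $|j|\le N$. So for fixed $N$ and $T\to\infty$, (2.1) and (3.1) give
$$(\mathcal LG)_0=Z+o(Z),\qquad2(\mathcal LG)_0-2\beta(\mathcal LG)_1\le\alpha Z+o(Z),$$
$$|(\mathcal LG)_j|\le e^{1/N}Z/t+o(Z)\qquad(|j|\le N).$$
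By (3.2), for large $T$ the profile of $G^N$ satisfies
$$c_1\ge\gamma-O(1/N),\qquad\|c\|_\infty\le1/t+O(1/N),$$
with constants independent of $N$. For large $N$, the profile $(1-N^{-1/2})c+N^{-1/2}c^*$ has its entry of index $1$ greater than $\gamma$. Letting $N\to\infty$ gives $\Lambda\le1/t$. ∎

For $0<\omega<\pi$, define $\psi(\omega)\in(0,\pi/2)$ by $\tan\psi(\omega)=\kappa\cot(\omega/2)$. Then
$$K_j(\omega)=\frac{\cos(j\omega-\psi(\omega))}{\cos\psi(\omega)}.\tag{4.1}$$
For $\alpha>\alpha_0$, write $\psi=\psi(\phi)$. From (1.6),
$$\cos^2\psi=\frac{(1+\beta)^2}{4\beta}\Big(1-\frac{\alpha_0}\alpha\Big).$$

**Corollary 4.2.** *(a) If $\alpha\ge2\kappa$, then*
$$\theta_\star=\min\Big\{1,\ \frac{4\beta^2}{(2-\alpha)^2}\Big\},$$
*and (2.5) holds for every $\theta>\theta_\star$.*

*(b) If $\alpha_0<\alpha<2\kappa$ and $j$ is an integer nearest to $\psi/\phi$, then*
$$\cos^2\psi\le\theta_\star\le\frac{\cos^2\psi}{\cos^2(j\phi-\psi)}\le\frac{\cos^2\psi}{\cos^2(\phi/2)}.$$
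*In particular, $\theta_\star=\cos^2\psi$ whenever $\psi/\phi$ is an integer.*

*Proof.* Apply Lemma 3.1 to point masses at $\omega\uparrow\phi$. By (4.1), this gives $\Lambda\le1/\cos\psi$.

The decreasing function $\psi(\omega)$ has the fixed point $\phi_1=\arccos\frac{1+\beta}2$, and $K_1(\phi_1)=2/(1+\beta)$. Hence the conditions $\alpha\ge2\kappa$, $\gamma\le2/(1+\beta)$ and $\psi\le\phi$ are equivalent.

(a) Clearly $\Lambda\ge\max\{1,\gamma\}$. If $\alpha=2\kappa$, then $1/\cos\psi=\gamma$, so equality holds. If $\alpha>2\kappa$, we use two measures.

- The point mass at $\phi_1$ has $c_1=\|c\|_\infty=2/(1+\beta)$, by (4.1).
- The Poisson density with $\int\cos l\omega\,d\nu=\beta^l$ has $c_j=1$ and $c_{-j}=2\beta^j-1$ for $j\ge0$, by (1.5). So it has $c_1=\|c\|_\infty=1$.

By Lemma 3.1 and convexity, for each $\gamma'\in[1,2/(1+\beta)]$ there are profiles for which both $c_1$ and $\|c\|_\infty$ are arbitrarily close to $\gamma'$. Letting $\gamma'\downarrow\max\{1,\gamma\}$ gives $\Lambda=\max\{1,\gamma\}$. The rate follows from Theorem 2.2 with $j=1$.

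(b) Here $\psi>\phi$, so $j\ge1$ and $j\phi\le\psi+\phi/2<\pi$. Theorem 2.2 gives $\theta_\star\le K_j(\phi)^{-2}$, and (4.1) completes the proof. ∎

**Remark 4.3.** For $\alpha=1$, put $\vartheta(\beta)=(1+\beta)(5\beta-1-2\beta^2)/(4\beta)$. In case (b) we have $\cos\phi>2/3$, so the results read as follows.

| Momentum | Critical parameter |
|---|---|
| $0<\beta\le(5-\sqrt{17})/4$ | $\theta_\star=0$ |
| $(5-\sqrt{17})/4<\beta<1/3$ | $\vartheta(\beta)\le\theta_\star\le\frac65\vartheta(\beta)$ |
| $1/3\le\beta\le1/2$ | $\theta_\star=4\beta^2$ |
| $1/2<\beta<1$ | $\theta_\star=1$ |

For $4/9\le\theta<1$, the critical momentum is therefore exactly $\sqrt\theta/2$.

## 5. The role of the probability criterion

In this section the working row is drawn according to (1.2).

### 5.1. Mean square divergence

**Theorem 5.1.** *Let $q=\max\{0,(3\beta-1)/(1+\beta)\}$, so that $q<\beta$. Assume that*
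$$\alpha>2(1-\beta)-\frac{4\beta^2(\beta-q)}{1-\beta^2},\tag{5.1}$$
*or that $\alpha=1$ and $\beta\ge2/5$. Then $\theta_\star=\min\{1,\gamma^{-2}\}$. For every $0<\theta<\theta_\star$, there are a consistent system and a starting point for which $\mathbb E\|x^{(k)}-x^\star\|^2$ grows exponentially.*

*Proof.* It suffices to find a measure $\nu$, whose density has an absolutely convergent cosine series, such that
$$c_1(\nu)=\|c(\nu)\|_\infty>\max\{1,\gamma\},\qquad\|c(\nu)\|_-\le1.\tag{5.2}$$
To see this, let $0<\theta<\min\{1,\gamma^{-2}\}$. The uniform measure has $c_{\pm j}=\pm\kappa$ for $j\ge1$. So a suitable proper mixture of it with $\nu$ satisfies
$$\max\{1,\gamma\}<c_1=\|c\|_\infty<1/t,\qquad\|c\|_-<1.$$
Lemma 3.1 and Theorem 3.2 then give the divergence. Together with Theorem 2.2, this also gives the value of $\theta_\star$.

We specify $\nu$ by its moments $\nu_l=\int\cos l\omega\,d\nu$. Under (5.1), take
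$$\nu_l=\frac{\beta(1-q)}{1-\beta}\,q^{l-1}\qquad(l\ge1),$$
with $0^0=1$. The density is proportional to
$$1+\frac{2\nu_1(\cos\omega-q)}{1-2q\cos\omega+q^2}\ \ge\ 1-\frac{2\nu_1}{1+q}\ \ge\ 0,$$
where the last inequality is the choice of $q$. Put $\kappa'=\kappa(1+q)/(1-q)<1$. By (1.5),
$$c_j=1+(1-\kappa')\nu_j,\qquad c_{-j}=-1+(1+\kappa')\nu_j\qquad(j\ge1).$$
Thus $\|c\|_-\le1$ and $c_1=\|c\|_\infty=1+2\beta(\beta-q)/(1-\beta^2)$. Condition (5.1) says exactly that $c_1>\gamma$, so (5.2) holds.

For $\alpha=1$, condition (5.1) covers $\beta\ge1/2$. For $2/5\le\beta<1/2$, take the density proportional to $(1+\cos\omega)(5+2\cos\omega)$. Its moments are $\nu_1=7/12$, $\nu_2=1/12$, and $\nu_l=0$ for $l\ge3$. Hence
$$c_{\pm1}=\frac{7\pm19\kappa}{12},\qquad c_{\pm2}=\frac{1\pm27\kappa}{12},\qquad c_{\pm j}=\pm\frac{7\kappa}3\quad(j\ge3).$$
Since $\kappa\le3/7$, we have $\|c\|_-\le1$, $c_2\le c_1$, and $c_j\le1$ for $j\ge3$. Here $\gamma=1/(2\beta)>1$, and $c_1>\gamma$ is equivalent to $6\beta^2-10\beta+3<0$. This holds on $[2/5,1/2]$, which proves (5.2). ∎

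For $\alpha=1$ and $\beta=0.4$, every run converges linearly if $\theta>0.64$. For each $0<\theta<0.64$, including $\theta=1/2$, the expected squared error diverges on some system.

### 5.2. Mean square convergence without deterministic convergence

The criterion (1.2) uses the same weights $\|a_i\|^2$ at every step. This forces a relation between its mean directions at any two points.

For a current error $e$, let $\bar g(e)$ and $\rho(e)^2$ be the conditional expectations of $g_k$ and $r_k^2$. Then $\langle\bar g(e),e\rangle=\rho(e)^2$.

**Lemma 5.2.** *For all $\theta\in[0,1]$ and $e,e'\in\operatorname{Range}(A^\top)$,*
$$\min\big\{|\langle\bar g(e),e-e'\rangle|,\ |\langle\bar g(e'),e-e'\rangle|\big\}\le3\max\{\rho(e),\rho(e')\}^2 .$$

*Proof.* We may assume that $e,e'\ne0$. Let $\xi_i$ and $\mathcal S$ be the normalized residuals and the admissible set at $e$. Put
$$W=\sum_{i\in\mathcal S}\|a_i\|^2\xi_i^2,\qquad Q=\sum_{i\in\mathcal S}\|a_i\|^2\xi_i^4,$$
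so that $\rho^2=Q/W$. Primes denote the same objects at $e'$. By symmetry, assume that $Q\ge Q'$. We have
$$|\langle\bar g(e),e'\rangle|\le\frac1W\sum_{i\in\mathcal S}\|a_i\|^2|\xi_i|^3|\xi_i'| .$$
By Hölder's inequality, the indices in $\mathcal S\cap\mathcal S'$ contribute at most $Q^{3/4}Q'^{1/4}/W\le\rho^2$. Outside $\mathcal S'$ we have $|\xi_i'|\le\rho'$, so the remaining indices contribute at most $\rho'\sqrt{WQ}/W=\rho\rho'$. Hence $|\langle\bar g(e),e-e'\rangle|\le2\rho^2+\rho\rho'$. ∎

**Theorem 5.3.** *Let $\alpha_0<\alpha<(1+\beta/3000)\,\alpha_0$. There is $C=C(\alpha,\beta)$ such that, for every $\theta\in[0,1]$ and every consistent system,*
$$\mathbb E\|x^{(k)}-x^\star\|^2\le Ce^{-\sigma k/C}\|x^{(0)}-x^\star\|^2 .$$
*Nevertheless, for $0\le\theta<\cos^2\psi$, some run on some system diverges exponentially.*

*Proof.* The last assertion follows from Theorem 4.1 and the bound $\Lambda\le1/\cos\psi$. For the first, we use the notation of Section 2.1 with an arbitrary initial pair. We show that the velocity $v_k$ cannot stay nearly constant for long.

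Let $\mathbb E_l$ denote expectation conditional on the rows chosen before step $l$. Put
$$\Omega=\frac\alpha{1-\beta},\qquad N=\Big\lceil\frac{11}\Omega\Big\rceil,\qquad w_l=v_{l+1}-v_l,\qquad\eta_l=\frac{(\mathbb E_l\|w_l\|^2)^{1/2}}{1-\beta},$$
$$\varepsilon_k=\sum_{l=k}^{k+N-1}\|w_l\|+\eta_k+\eta_{k+N}.$$
Since $\Omega\ge2\kappa$, we have $N\le11/(1-\beta)$. We claim that
$$\|v_k\|\le4\varepsilon_k\qquad\text{for all }k\ge1.\tag{5.3}$$

If $k+N>T$, then $w_{k+N}=-(1-\beta)v_{k+N}$. So $\eta_{k+N}=\|v_{k+N}\|$, and the triangle inequality gives $\|v_k\|\le\varepsilon_k$.

Now let $k+N\le T$. For $1\le l\le T$ we have $\Omega g_l=-v_l-w_l/(1-\beta)$. Hence, for both $l=k$ and $l=k+N$,
$$\|\Omega\bar g(e_l)+v_k\|\le\varepsilon_k,\qquad\Omega\rho(e_l)\le\|v_k\|+\varepsilon_k .$$
Moreover, $\|(e_k-e_{k+N})/N+v_k\|\le\varepsilon_k$. If $\varepsilon_k<\|v_k\|/4$, it follows that for both values of $l$,
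$$\langle\bar g(e_l),e_k-e_{k+N}\rangle>\frac{7N}{16\,\Omega}\|v_k\|^2,\qquad3\rho(e_l)^2<\frac{75}{16\,\Omega^2}\|v_k\|^2 .$$
Since $7N\Omega\ge77$, this contradicts Lemma 5.2. So (5.3) holds.

By (5.3) and Minkowski's inequality,
$$(\mathbb EV_0)^{1/2}\le4\Big(N+\frac2{1-\beta}\Big)(\mathbb EH)^{1/2}\le\frac{52}{1-\beta}(\mathbb EH)^{1/2}.$$
Since $(1-\beta)^2V_0=\alpha_0S$, we get $\mathbb EH\ge\alpha_0\,\mathbb ES/3000$. Put $\alpha_0'=(1+\beta/3000)\alpha_0$. Then (2.2) gives $\alpha^2\mathbb ER+\|v_1\|^2\ge\alpha_0'\,\mathbb ES$, and therefore
$$\mathbb EB\ge\alpha(1-\alpha/\alpha_0')\,\mathbb ER-\|v_1\|^2/\alpha_0'.$$
Lemma 2.1 completes the proof, with constants that do not depend on $\theta$. ∎

## 6. Concluding remarks

We characterized how greedy mGRK must be for all of its runs to converge. Below that level the probability criterion matters: (1.2) restores convergence on every system for some parameters, and leaves the threshold unchanged for others. Our divergent systems are specially constructed. They are consistent with the good performance reported in [13], but they rule out a general guarantee for $(\alpha,\beta,\theta)=(1,0.4,1/2)$, either for all runs or in mean square.

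Several questions remain open.

- We have not decided the boundary case $\theta=\theta_\star$.
- For $\alpha_0<\alpha<2\kappa$, we have a closed form for $\theta_\star$ only when $\psi/\phi$ is an integer.
- The window in Theorem 5.3 is narrow, and its constant is not optimized. We do not know the exact mean square threshold between the regions of Theorems 5.1 and 5.3.
- Theorem 5.1 concerns the expected squared error. We do not know whether almost sure convergence fails at the same threshold.
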